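# The Exact Order of the Rademacher Complexity of Dropout GNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Liu and Zhao bound the Rademacher complexity of the cross-entropy loss of an $L$-layer graph neural network (GNN) with dropout by $2^LC\sqrt{2\log(2d)/N}\,\Lambda$. Here $C$ is the number of classes, $d$ is the input dimension, $N$ is the sample size, and $\Lambda$ is a product of weight norms, retention norms and the feature size. We prove that for ReLU networks with at least one hidden layer, the worst-case order is exactly $\Lambda\min\{1,\sqrt{C/N}\}$. The constants are absolute, and the lower bound holds for every graph, depth, sequence of widths and choice of dropout rates. The main step is a bound without logarithms for the maximum of $C$ outputs that share a hidden layer.

## I. Introduction

Dropout is a standard regularizer for GNNs, and its rates are usually chosen by grid search. The FlexiDrop method of Zhou, Liu and Zhao [1] learns them by adding a complexity bound to the training loss. Suppose that the weight columns of layer $l$ have Euclidean norm at most $B^{(l)}$, and that its inputs are retained with probabilities $\mathbf p^{(l)}$. The main theorem of [1] states that

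$$
\mathfrak R_{\mathcal S}(\ell\circ f^{(L)})\le 2^LC\sqrt{\frac{2\log(2d)}N}\;\Lambda,
\qquad
\Lambda=\max_u\|\mathbf x_u\|_\infty\prod_{l=1}^LB^{(l)}\|\mathbf p^{(l)}\|_2 .
\tag{1}
$$

The factor in front of $\Lambda$ determines how many labeled nodes the guarantee needs. In (1), that number is exponential in the depth and quadratic in the number of classes. The proof in [1] also replaces $\mathbb E\|\mathbf r\|_2$ by $\|\mathbf p\|_2$ for a Bernoulli mask $\mathbf r$, although Jensen's inequality runs the other way. So the dependence on the dropout rates needs a new argument as well.

The number of classes is the hardest parameter. General contraction inequalities reduce $C$ to $\sqrt C$ at the price of logarithms. For the related problem of $k$-means, a factor $\sqrt{\log k}$ is unavoidable [12]. We show that no logarithm occurs in a network with a hidden layer.

Our contributions are as follows.

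- We replace the right side of (1) by $c\Lambda\min\{1,\sqrt{C/N}\}$ for ReLU networks of every depth $L\ge2$ (Theorem 7). We prove a matching lower bound for every architecture (Theorem 11).
- We bound the maximum of $k$ linear outputs over a learned, shared representation at the rate $\sqrt{k/N}$ (Theorem 3). This is the main new ingredient.
- We make the bound uniform over the dropout rates of all hidden layers, so that it remains valid when these rates are trained (Corollary 12).

## II. Related Work

**Depth.** Layer-by-layer contraction gives an exponential depth factor [4]. Golowich, Rakhlin and Shamir [5] reduced it to $\sqrt L$ for feedforward networks. Barron and Klusowski [6] obtained this rate in terms of path norms, and we use their path normalization. Sellke [7] reduced the factor further when the operator norms are smaller than the Frobenius norms.

**Number of classes.** Maurer's vector contraction inequality [8] gives a factor $C$. The inequality of Foster and Rakhlin [9] gives $\sqrt C\log^{3/2+\varepsilon}N$. Combined with [5], they yield the factor $\sqrt L\min\{C,\sqrt C\log^{3/2+\varepsilon}N\}$ for networks without a graph or dropout. Our factor is $\sqrt C$. For maxima of $k$ linear functions, Attias and Kontorovich [10] record Zhivotovskiy's bound $\sqrt{k\log k/N}\,\log(N/k)$. For $k$-means, the rate $\sqrt{k\log k/N}$ is achievable [11] and necessary [12].

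**Dropout and GNNs.** Gao and Zhou [3] studied a Rademacher complexity for dropout networks. Zhai and Wang [2] used a bound of the form (1) to learn dropout rates in feedforward networks. Rademacher bounds for GNNs without dropout appear in [13], [14].

**Techniques.** Chaining with mutual information is due to Asadi, Abbe and Verdú [15]. Telescoping a convex energy across scales follows Talagrand's ellipsoid theorem and van Handel's interpolation method [16]. The link between least squares and Gaussian width goes back to Chatterjee [17], and Zadik [18] integrates it over noise levels. We also use Maurey's sampling argument and random subsampling in the style of Clarkson and Shor [19].

## III. Theoretical Analysis

This section recalls the standard tools and proves the bound for maxima. The letter $c$ denotes an absolute constant that may change from line to line.

### A. Rademacher complexity

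**Definition 1.** For a bounded set $\mathcal A\subset\mathbb R^N$, let

$$
\mathfrak R(\mathcal A)=\frac1N\,\mathbb E\sup_{a\in\mathcal A}\langle\epsilon,a\rangle,
\qquad
G(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}\langle g,a\rangle,
$$

where $\epsilon$ is uniform on $\{\pm1\}^N$ and $g$ is standard Gaussian. For a function class, $\mathfrak R_{\mathcal S}$ is $\mathfrak R$ of its set of values on the sample $\mathcal S$. Matrices are treated as vectors, so $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest absolute entry.

**Lemma 2 (standard facts [20], [21]).**

1. $N\mathfrak R(\mathcal A)\le\sqrt{\pi/2}\,G(\mathcal A)$.
2. (Sudakov–Fernique.) If two centered Gaussian processes satisfy $\mathbb E(U_a-U_b)^2\le\mathbb E(V_a-V_b)^2$ for all $a,b$, then $\mathbb E\sup U\le\mathbb E\sup V$.
3. (Sudakov.) A $\rho$-separated subset $T$ of $\mathcal A$ satisfies $\rho\sqrt{\log|T|}\le c\,G(\mathcal A)$.
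4. (Chevet.) If $\|a\|\le\rho$ on $\mathcal A$, then $G(\{a\theta^\top:a\in\mathcal A,\ \theta\in\mathbb R^k,\ \|\theta\|\le1\})\le c\,(G(\mathcal A)+\rho\sqrt k)$.
5. (Poincaré.) If $\|a\|\le\rho$ on $\mathcal A$, then $\operatorname{Var}\sup_{a\in\mathcal A}\langle g,a\rangle\le\rho^2$.
6. (Harris.) A coordinatewise nondecreasing function and a coordinatewise nonincreasing function of independent variables are nonpositively correlated.

### B. Maxima of outputs with shared features

**Setup.** Let $H\subset[-1,1]^N$ be compact, convex and symmetric. Its elements are the available features. We assume

$$
G(H)\le\sqrt N, \tag{P}
$$

$$
\mathbb E\Big\|\sum_{\alpha=1}^m g_\alpha a_\alpha h_\alpha\Big\|_\infty\le\|a\|
\quad\text{for all } m,\ a\in\mathbb R^m,\ h_1,\dots,h_m\in H. \tag{D}
$$

Condition (P) controls a supremum over features, and (D) controls a maximum over sample points. Let $\mathcal Z_k=\mathcal Z_k(H)$ be the set of $N\times k$ matrices

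$$
z_{ij}=\sum_\alpha\nu_\alpha\theta_{\alpha j}h_\alpha(i),
$$

where the sum is finite, $h_\alpha\in H$, $\nu$ is a probability vector, and $\sum_\alpha\nu_\alpha\theta_{\alpha j}^2\le1$ for each $j$. Every column of such a matrix lies in $H$. Define

$$
G_k=\sup_{b\in\mathbb R^{N\times k}}\ \mathbb E\sup_{z\in\mathcal Z_k}\sum_{i=1}^N g_i\max_{j\le k}(z_{ij}+b_{ij}).
$$

**Theorem 3.** *Under (P) and (D), $G_k\le c\sqrt{kN}$ for every $k\ge1$.*

The proof describes the maximizer by a sequence of increasingly accurate random messages. Each column carries its own error bar, which avoids a union bound over columns. The costs of all scales are charged to bounded potentials, which avoids a factor $\log N$. Near ties among many columns are handled by induction on a random subset of the columns.

We need three lemmas. In them, $t_s=4^st_0$ for some $t_0>0$.

**Lemma 4.** *Let $\Phi\in\mathbb R^N$ be a bounded random vector. Let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be $\sigma$-fields with $\mathcal F_0$ independent of $g$, and let $\hat\Phi_s$ be $\mathcal F_s$-measurable. Write $\iota_s=I(g;\mathcal F_s\mid\mathcal F_{s-1})$ for the conditional mutual information. Then*

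$$
\mathbb E\langle g,\Phi\rangle\le2\sum_{s\ge1}\frac{\iota_s}{t_s}+2\sum_{s\ge0}t_s\,\mathbb E\|\Phi-\hat\Phi_s\|^2 .
$$

*Proof.* Assume the right side is finite. Then $\bar\Phi_s=\mathbb E[\Phi\mid\mathcal F_s]$ tends to $\Phi$ in $L^2$. Also $\mathbb E\langle g,\bar\Phi_0\rangle=0$ and $\mathbb E\|\bar\Phi_s-\bar\Phi_{s-1}\|^2\le\mathbb E\|\Phi-\hat\Phi_{s-1}\|^2$.

A law with mean $m$ has relative entropy at least $\|m\|^2/2$ with respect to the standard Gaussian law. Hence $\mathbb E\|\mathbb E[g\mid\mathcal F_s]\|^2\le2(\iota_1+\dots+\iota_s)$, and

$$
\mathbb E\langle g,\bar\Phi_s-\bar\Phi_{s-1}\rangle\le\frac{\iota_1+\dots+\iota_s}{t_s}+\frac{t_s}2\,\mathbb E\|\Phi-\hat\Phi_{s-1}\|^2 .
$$

Sum over $s\ge1$. ∎

For a finite set $T\subset H$, let $\Omega$ be the compact convex set of pairs $\vartheta=(\nu,\omega)\in\mathbb R^T\times\mathbb R^{T\times k}$ such that

$$
\sum_{h\in T}\nu_h=1,\qquad \nu_h\ge\frac1{2|T|},\qquad \sum_{h\in T}\frac{\omega_{hj}^2}{\nu_h}\le2\quad(j\le k).
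$$

On $\Omega$ define a linear map and a smooth energy by

$$
Z(\vartheta)_{ij}=\sum_h\omega_{hj}h(i),
\qquad
\mathcal E(\vartheta)=\sum_h\nu_h\log(|T|\nu_h)+\frac12\sum_{h,j}\frac{\omega_{hj}^2}{\nu_h}.
$$

Write $\theta_h=\omega_h/\nu_h\in\mathbb R^k$. Let $P_\vartheta$ be the law of $(h,\xi)$, where $h\sim\nu$ and $\xi\sim N(\theta_h,I_k)$ given $h$. Differentiation shows that the Bregman divergence of $\mathcal E$ is

$$
D(\vartheta\|\vartheta')=\mathrm{KL}(\nu\|\nu')+\frac12\sum_h\nu_h\|\theta_h-\theta'_h\|^2=\mathrm{KL}(P_\vartheta\|P_{\vartheta'}).
$$

In particular, $\mathcal E$ is strictly convex.

**Lemma 5.** *There are a set $T\subset H$ with $|T|\le e^k$ and a compact set $\mathcal Y_0\subset\mathbb R^{N\times k}$ such that*

$$
\mathcal Z_k\subset Z(\Omega)+\mathcal Y_0,\qquad \operatorname{diam}\mathcal Y_0\le c\sqrt N,\qquad G(\mathcal Y_0)\le c\sqrt{kN}.
$$

*On $\Omega$ we have $0\le\mathcal E\le2k$ and $\|Z(\vartheta)-Z(\vartheta')\|_\infty^2\le50\,D(\vartheta\|\vartheta')$.*

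*Proof.* By (P) and Sudakov's inequality, $H$ has a $\rho$-net $T$ with $|T|\le e^k$ and $\rho=c\sqrt{N/k}$. In the representation of $z\in\mathcal Z_k$, replace each $h_\alpha$ by a nearest point of $T$. Since $\sum_\alpha\nu_\alpha\|\theta_\alpha\|\le\sqrt k$, the error lies in

$$
\mathcal Y_0=\sqrt k\,\operatorname{conv}\{h\theta^\top:h\in2H,\ \|h\|\le\rho,\ \|\theta\|\le1\}.
$$

This set has diameter at most $2\sqrt k\rho$, and Chevet's inequality bounds its width.

Merge terms with the same net point by adding their $\nu_\alpha$ and their $\nu_\alpha\theta_\alpha$. By Cauchy–Schwarz, the resulting pair satisfies $\sum_h\omega_{hj}^2/\nu_h\le1$. Averaging $\nu$ with the uniform vector gives a point of $\Omega$.

The bounds on $\mathcal E$ are immediate. For the last claim, $|Z(\vartheta)_{ij}-Z(\vartheta')_{ij}|$ is at most

$$
\sum_h\min(\nu_h,\nu'_h)|\theta_{hj}-\theta'_{hj}|+\sum_h(\nu_h-\nu'_h)_+|\theta_{hj}|+\sum_h(\nu'_h-\nu_h)_+|\theta'_{hj}| .
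$$

The first sum is at most $\sqrt{2D}$. We have $(\nu_h-\nu_h')_+\le2\sqrt{\nu_h}\,|\sqrt{\nu_h}-\sqrt{\nu'_h}|$ and $\sum_h(\sqrt{\nu_h}-\sqrt{\nu'_h})^2\le\mathrm{KL}(\nu\|\nu')$. So the second sum is at most $2\sqrt{2D}$, and the same holds for the third. ∎

For a set $I$ of matrix positions, let $\|\cdot\|_I$ be the Euclidean norm of the entries in $I$. Below, $\zeta$ and $\zeta_s$ are standard Gaussian vectors.

**Lemma 6.**

*(a) Let $y$ belong to a compact set $\mathcal Y$, and let $\hat y_s$ be a point of $\mathcal Y$ nearest to $y+\zeta_s/t_s$. Then*

$$
\sum_{s\ge1}t_s\,\mathbb E\|\hat y_s-y\|^2\le3G(\mathcal Y).
$$

*(b) Fix $\vartheta\in\Omega$ and sets of positions $\emptyset=I_0\subset I_1\subset\cdots$ with union $I_\infty$. Let $\tilde\vartheta_s$ minimize*

$$
\frac{t_s}2\|Z(\vartheta')-Z(\vartheta)-\zeta_s/t_s\|_{I_s}^2+\frac{\mathcal E(\vartheta')}{t_0}
$$

*over $\vartheta'\in\Omega$. Then*

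$$
\sum_{s\ge1}t_s\,\mathbb E\|Z(\tilde\vartheta_s)-Z(\vartheta)\|_{I_s}^2\le c\,(k/t_0+t_0|I_\infty|).
$$

*Proof.* (a) Put $F(t)=\mathbb E\max_{y'\in\mathcal Y}[\langle\zeta,y'-y\rangle-\frac t2\|y'-y\|^2]$, so that $0\le F\le G(\mathcal Y)$. The point $\hat y_s$ is a maximizer for $t=t_s$. Using it as a candidate for $t=t_{s-1}$ gives

$$
\tfrac38t_s\,\mathbb E\|\hat y_s-y\|^2\le F(t_{s-1})-F(t_s).
$$

The right side telescopes.

(b) Put $\Delta(\vartheta')=Z(\vartheta')-Z(\vartheta)$ and

$$
F(I,t)=\mathbb E\max_{\vartheta'\in\Omega}\Big[\sum_{e\in I}\zeta_e\Delta_e(\vartheta')-\frac t2\|\Delta(\vartheta')\|_I^2-\frac{\mathcal E(\vartheta')}{t_0}\Big].
$$

Then $F(\emptyset,t)\le0$ and $F(I,t)\ge-2k/t_0$. As in (a), the $s$-th term of the sum is at most $\frac83[F(I_s,t_{s-1})-F(I_s,t_s)]$. It therefore suffices to show that adding one position $e$ to $I$ increases $F$ by at most $13t_0$.

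Let $\tilde\vartheta$ maximize the bracket for $I$. By first-order optimality, the bracket at any $\vartheta'$ is below its maximum by at least $D(\vartheta'\|\tilde\vartheta)/t_0$. By Lemma 5, adding $e$ increases the maximum by at most

$$
\zeta_e\Delta_e(\tilde\vartheta)+\sup_{x\in\mathbb R}\Big(\zeta_ex-\frac{x^2}{50t_0}\Big).
$$

The first term has mean zero because $\tilde\vartheta$ is independent of $\zeta_e$. The second has mean $12.5\,t_0$. ∎

**Proof of Theorem 3.** We show that, for every integer $\kappa\ge2$,

$$
G_k\le c_1\Gamma,\qquad \Gamma:=G_{\lceil k/\kappa\rceil}+\kappa\sqrt{kN}, \tag{2}
$$

where $c_1$ does not depend on $\kappa$.

Fix $b$ and a finite subset of $\mathcal Z_k$. Let $z=z(g)$ be a maximizer over that subset. By Lemma 5, write $z=Z(\vartheta)+z^\circ$, where $\vartheta\in\Omega$ and $z^\circ\in\mathcal Y_0$ are functions of $g$. Put $q_{ij}=z_{ij}+b_{ij}$ and $\Phi_i=\max_jq_{ij}$. We must bound $\mathbb E\langle g,\Phi\rangle$.

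Let $\mathcal J$ be a uniformly random set of $\lceil k/\kappa\rceil$ columns, independent of $g$. Define

$$
\Psi_i=\max_{j\in\mathcal J}q_{ij},\qquad \mathcal N_i=\{j:q_{ij}>\Psi_i\}.
$$

In any fixed ordering of the columns, the expected number that precede all members of $\mathcal J$ is $(k-|\mathcal J|)/(|\mathcal J|+1)$. Thus $\mathbb E|\mathcal N_i|\le\kappa$.

Set $\tau_s=2^{-s}$, $t_0=\sqrt{k/N}$ and $t_s=t_0/\tau_s^2$. We construct messages $Y_s,Q_s,U_s$ for $s\ge1$, each using fresh randomness. The field $\mathcal F_0$ is generated by $\mathcal J$. Round $s$ reveals $Q_{s+1},Y_s,U_s$ in this order, except that round 1 begins with $Q_1$. The field $\mathcal F_s$ contains everything revealed through round $s$.

For each message we name a reference law that depends only on what was revealed earlier. The *cost* of the message is the expected relative entropy of its law, given $g$ and the past, with respect to that reference. By the chain rule, $\iota_s$ is at most the total cost of round $s$.

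*Step 1: the remainder and the subsampled maximum.* Let $y=(z^\circ,\Psi)\in\mathbb R^{N\times(k+1)}$. Given $\mathcal J$, it lies in the product $\mathcal Y$ of $\mathcal Y_0$ and the finite set of possible values of $\Psi$. The columns of $z$ in $\mathcal J$ form an element of $\mathcal Z_{|\mathcal J|}$. Hence $G(\mathcal Y)\le c\Gamma$. Also $\operatorname{diam}\mathcal Y\le c\sqrt N$.

Let $Y_s=y+\zeta_s/t_s$, and let $\hat y_s=(\hat z_s^\circ,\hat\Psi_s)$ be the estimate from Lemma 6(a). Let $\hat y_0$ be any fixed point of $\mathcal Y$. Write $\eta_s(i)$ for the Euclidean norm of row $i$ of $\hat y_s-y$. Then

$$
\sum_{s\ge0}t_s\,\mathbb E\|\eta_s\|^2\le c\Gamma. \tag{3}
$$

With reference law $N(\hat y_{s-1},t_s^{-2}I)$, the cost of $Y_s$ is $\frac12t_s^2\,\mathbb E\|\eta_{s-1}\|^2$. So $\sum_s\operatorname{cost}(Y_s)/t_s\le c\Gamma$.

*Step 2: an error bar for each column.* Write $Z(\cdot)_j$ for column $j$. For $\rho\in[0,\infty)^k$ define

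$$
\mathcal E_*(\rho)=\min\{\mathcal E(\vartheta'):\vartheta'\in\Omega,\ \|Z(\vartheta')_j-Z(\vartheta)_j\|_\infty\le\rho_j\text{ for all }j\}.
$$

This function is convex and nonincreasing. A scalar argument stands for a constant vector. Let $\vartheta_s$ attain $\mathcal E_*(\tau_s)$.

Draw $n_s=25/\tau_s^2$ independent pairs $(h_\alpha,\xi_\alpha)$ from $P_{\vartheta_s}$. For each $j$, the vector $\xi_{\alpha j}h_\alpha$ has mean $Z(\vartheta_s)_j$, and $\mathbb E\xi_{\alpha j}^2\le3$. Conditionally on $g$, symmetrization, Lemma 2(1) and (D) give

$$
\mathbb E\Big\|\frac1{n_s}\sum_\alpha\xi_{\alpha j}h_\alpha-Z(\vartheta_s)_j\Big\|_\infty\le\frac{\sqrt{2\pi}}{n_s}\sqrt{3n_s}\le\tau_s .
$$

Take three independent batches of this size. For each $j$, let $\hat Z_{s,j}$ be the most accurate of the three averages, and let $x_{s,j}\tau_s$ be its sup-norm error. Given $g$, we have $\mathbb Ex_{s,j}\le1$, and Markov's inequality gives $\mathbb P(x_{s,j}>u)\le u^{-3}$. Define the error bar $\beta_{s,j}=(2+\lceil x_{s,j}\rceil)\tau_s$. Conditionally on $g$, it satisfies

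$$
\mathbb E\beta_{s,j}\le4\tau_s,\qquad
\mathbb P(\beta_{s,j}\ge u\tau_s)\le64u^{-3}\ \ (u>0),\qquad
\mathbb E\beta_{s,j}^2\le c\tau_s^2. \tag{4}
$$

The message $Q_s$ consists of the three batches and, for each $j$, the index of the chosen batch and the integer $\beta_{s,j}/\tau_s$. It determines the convex set

$$
\mathcal C_s=\{\vartheta'\in\Omega:\|Z(\vartheta')_j-\hat Z_{s,j}\|_\infty\le\beta_{s,j}\text{ for all }j\}.
$$

By the triangle inequality, $\mathcal C_s$ contains both $\vartheta$ and $\vartheta_{s+1}$. Let $\bar\vartheta_s$ minimize $\mathcal E$ on $\mathcal C_s$. Column $j$ of $Z(\bar\vartheta_s)$ is within $2\beta_{s,j}$ of $Z(\vartheta)_j$. So Jensen's inequality and (4) give

$$
\mathbb E[\mathcal E(\bar\vartheta_s)\mid g]\ge\mathbb E[\mathcal E_*(2\beta_s)\mid g]\ge\mathcal E_*(8\tau_s).
$$

For $s=0$ take $\mathcal C_0=\Omega$. Then $\mathcal E(\bar\vartheta_0)=0=\mathcal E_*(8)$, because $\|Z(\vartheta)\|_\infty\le\sqrt2$.

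The reference law for $Q_s$ draws the batches from $P_{\bar\vartheta_{s-1}}$, the indices uniformly, and each positive integer $n$ with probability $2^{-n}$. Since $\vartheta_s\in\mathcal C_{s-1}$, first-order optimality gives $D(\vartheta_s\|\bar\vartheta_{s-1})\le\mathcal E(\vartheta_s)-\mathcal E(\bar\vartheta_{s-1})$. Therefore

$$
\operatorname{cost}(Q_s)\le3n_s\,\mathbb E[\mathcal E_*(\tau_s)-\mathcal E_*(\tau_{s-4})]+4k .
$$

After multiplication by $\tau_s^2$, the energy terms telescope. Since $0\le\mathcal E_*\le2k$, we obtain $\sum_s\operatorname{cost}(Q_s)/t_s\le ck/t_0\le c\Gamma$.

*Step 3: selecting one entry in each row.* Fix $s\ge1$ and a row $i$, and write $\eta=\eta_s(i)$. The messages determine the numbers

$$
\underline q_{\,j}=\hat Z_{s,j}(i)+\hat z^\circ_{s,ij}+b_{ij}-\beta_{s,j},
\qquad\text{which satisfy}\qquad
q_{ij}-2\beta_{s,j}-\eta\le\underline q_{\,j}\le q_{ij}+\eta .
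$$

Let $j=j_s(i)$ maximize $\underline q_{\,j}$. Call the row *active* if $\underline q_{\,j}>\hat\Psi_{s,i}+\tau_s$. Put $\Phi'_{s,i}=q_{ij}$ for an active row and $\Phi'_{s,i}=\Psi_i$ otherwise.

Let $j^*$ be the first column with $q_{ij^*}=\Phi_i$, and write $\beta=\beta_{s,j^*}$. Then

$$
q_{ij}+\eta\ge\underline q_{\,j}\ge\Phi_i-2\beta-\eta .
$$

There are three cases, and in each we define a gap $\gamma$.

- The row is inactive. Then $\gamma:=\Phi_i-\Psi_i\le2\beta+2\eta+\tau_s$.
- The row is active and $j\in\mathcal N_i$. Then $\gamma:=\Phi_i-q_{ij}\le2\beta+2\eta$.
- The row is active and $j\notin\mathcal N_i$. Then $\Psi_i\ge q_{ij}>\Psi_i+\tau_s-2\eta$, so $\eta>\tau_s/2$. Here $\gamma:=\Phi_i-\Psi_i\le2\beta+2\eta$.

In every case $0\le\Phi_i-\Phi'_{s,i}\le\gamma+2\eta$ and $\gamma\le3\beta+2\eta$. Moreover, $\gamma$ belongs to the set

$$
\mathcal D_i=\{\Phi_i-\Psi_i\}\cup\{\Phi_i-q_{ij'}:j'\in\mathcal N_i\},
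$$

which does not depend on $s$. If $\gamma>6\beta$, then $\gamma\le4\eta$. Hence

$$
(\Phi_i-\Phi'_{s,i})^2\le72\,\eta_s(i)^2+2\sum_{\gamma\in\mathcal D_i}\gamma^2\,\mathbf 1\{\gamma\le6\beta_{s,j^*}\}.
$$

Condition on $(g,\mathcal J)$, which fixes $\mathcal D_i$ and $j^*$. By (4), each $\gamma>0$ satisfies

$$
\sum_s\frac{\gamma^2}{\tau_s^2}\,\mathbb P(\gamma\le6\beta_{s,j^*})\le\sum_s\min\Big\{\frac{\gamma^2}{\tau_s^2},\frac{c\tau_s}\gamma\Big\}\le c .
$$

Using $\mathbb E|\mathcal D_i|\le\kappa+1$ and (3), we conclude that

$$
\sum_{s\ge1}t_s\,\mathbb E\|\Phi-\Phi'_s\|^2\le c\Gamma+ct_0\kappa N\le c\Gamma. \tag{5}
$$

*Step 4: revealing the selected entries.* Let $I_s$ be the set of positions $(i,j_{s'}(i))$ with $s'\le s$ and row $i$ active at scale $s'$. A position with $j\notin\mathcal N_i$ enters only in the third case above, and at most one position enters per row and scale. By (3),

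$$
t_0\,\mathbb E|I_\infty|\le t_0\kappa N+4\sum_st_s\,\mathbb E\|\eta_s\|^2\le c\Gamma .
$$

Let $U_s$ be the restriction of $Z(\vartheta)+\zeta_s'/t_s$ to $I_s$, where $\zeta'_s$ is fresh standard Gaussian noise. The sets $I_s$ do not depend on any of these noises. So Lemma 6(b) applies conditionally on all the other randomness, and its estimates satisfy

$$
\sum_{s\ge1}t_s\,\mathbb E\|Z(\tilde\vartheta_s)-Z(\vartheta)\|_{I_s}^2\le c\Gamma. \tag{6}
$$

The reference law for $U_s$ is Gaussian with covariance $t_s^{-2}I$. Its mean is $Z(\tilde\vartheta_{s-1})$ on $I_{s-1}$ and $\hat Z_{s+1}$ on $I_s\setminus I_{s-1}$. Given $g$, the message $Q_{s+1}$ is independent of $(I_{s-1},I_s)$. Thus (4) gives

$$
\frac{\operatorname{cost}(U_s)}{t_s}\le2t_{s-1}\,\mathbb E\|Z(\tilde\vartheta_{s-1})-Z(\vartheta)\|^2_{I_{s-1}}+ct_0\,\mathbb E|I_s\setminus I_{s-1}|,
$$

where the first term is absent for $s=1$. The sum over $s$ is at most $c\Gamma$.

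*Step 5: conclusion.* For an inactive row put $\hat\Phi_{s,i}=\hat\Psi_{s,i}$. For an active row with $j=j_s(i)$, put

$$
\hat\Phi_{s,i}=Z(\tilde\vartheta_s)_{ij}+\hat z^\circ_{s,ij}+b_{ij}.
$$

Put $\hat\Phi_{0,i}=\max_jb_{ij}$, so that $\|\Phi-\hat\Phi_0\|^2\le N$. Each $\hat\Phi_s$ is $\mathcal F_s$-measurable. By (3), (5) and (6), $\sum_st_s\,\mathbb E\|\Phi-\hat\Phi_s\|^2\le c\Gamma$. The three cost bounds give $\sum_s\iota_s/t_s\le c\Gamma$. Lemma 4 now proves (2).

Choose an integer $\kappa\ge\max\{2,8c_1^2\}$, and put $c_2=\max\{\sqrt\kappa,2c_1\kappa\}$. For $k\le\kappa$, Sudakov–Fernique gives $G_k\le G(\mathcal Z_k)\le k\sqrt N\le c_2\sqrt{kN}$. For $k>\kappa$, the integer $\lceil k/\kappa\rceil$ is less than $k$ and at most $2k/\kappa$. Induction and (2) then give

$$
G_k\le\big(c_1c_2\sqrt{2/\kappa}+c_1\kappa\big)\sqrt{kN}\le c_2\sqrt{kN}.\qquad∎
$$

## IV. The Sharp Bound for FlexiDrop

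We now show that the last hidden layer of a dropout GNN satisfies (P) and (D) with absolute constants.

### A. Setup

We use the model of [1] with the ReLU $\sigma(x)=\max\{x,0\}$. The node set $\mathcal V$ is finite, and the features $\mathbf x_v\in\mathbb R^d$ satisfy $\|\mathbf x_v\|_\infty\le X$. Each layer has a fixed nonnegative aggregation matrix $A^{(l)}$ whose rows sum to one.

The masks $r^{(l)}_k\sim\mathrm{Bernoulli}(p^{(l)}_k)$ are independent, with one mask for each input coordinate $k$ of layer $l$. As functions on $\mathcal V$, the units are

$$
f_j^{(1)}=\sum_kw^{(1)}_{kj}r^{(1)}_kA^{(1)}x_{\cdot,k},
\qquad
f_j^{(l)}=\sum_kw^{(l)}_{kj}r^{(l)}_kA^{(l)}\sigma\big(f^{(l-1)}_k\big).
$$

Layer $L$ has $C\ge2$ units, and the output is $\bar f=\mathbb E_{\mathbf r}f^{(L)}$. The loss at a node $u$ with label $y$ is

$$
\ell=\log\sum_{j=1}^Ce^{\bar f_j(u)}-\bar f_y(u).
$$

The sample $\mathcal S$ is any list $(u_i,y_i)_{i\le N}$ of labeled nodes. In [1] it lists all nodes. Define

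$$
R(W,\mathbf p)=X\prod_{l=1}^L\max_j\|W^{(l)}(:,j)\|_2\,\|\mathbf p^{(l)}\|_2 .
$$

Fix the input rates $\mathbf p^{(1)}$. Let $\mathcal F_\Lambda$ be the set of outputs of all networks with $R(W,\mathbf p)\le\Lambda$. The weights, the hidden widths and $\mathbf p^{(2)},\dots,\mathbf p^{(L)}$ may all vary within this class. It contains the class in (1).

### B. Upper bound of generalization error

**Theorem 7.** *There is an absolute constant $c$ such that, for every $L\ge2$, every graph and every sample,*

$$
\boxed{\ \mathfrak R_{\mathcal S}(\ell\circ\mathcal F_\Lambda)\le c\,\Lambda\min\Big\{1,\sqrt{\frac CN}\Big\}.\ }
$$

The proof uses three lemmas. We discard coordinates whose retention probability is zero, and we may assume $R>0$. For an input mask $\mathbf r=\mathbf r^{(1)}$, put

$$
S=\sum_kr_kp^{(1)}_k,\qquad
\alpha(\mathbf r)=\frac{\sqrt S}{\|\mathbf p^{(1)}\|_2},\qquad
\chi(v)=\frac{\big(r_k\sqrt{p^{(1)}_k}\,x_{v,k}\big)_k}{X\sqrt S},
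$$

with $\chi=0$ if $S=0$. Then $\mathbb E\alpha^2=1$ and $\|\chi(v)\|\le1$. Writing absconv for the symmetric convex hull, define

$$
K_1(\mathbf r)=\{A^{(1)}\langle\theta,\chi(\cdot)\rangle:\|\theta\|\le1\},\qquad
K_l(\mathbf r)=\operatorname{absconv}\{A^{(l)}\sigma(\psi):\psi\in K_{l-1}(\mathbf r)\}.
$$

Let $H\subset\mathbb R^N$ consist of the sample values of all functions

$$
\mathbb E_{\mathbf r}[\alpha(\mathbf r)\pi(\mathbf r)\psi_{\mathbf r}],
\qquad \psi_{\mathbf r}\in K_L(\mathbf r),\quad \pi\ge0,\quad \mathbb E\pi^2\le1 .
$$

The set $H$ is compact, convex and symmetric, and it lies in $[-1,1]^N$.

**Lemma 8.** *For each $\bar f\in\mathcal F_\Lambda$, the matrix $(\bar f_j(u_i))_{i,j}$ belongs to $\Lambda\mathcal Z_C(H)$.*

*Proof.* Put $B_l=\max_j\|W^{(l)}(:,j)\|_2$ and $R_l=X\prod_{m\le l}B_m\|\mathbf p^{(m)}\|_2$. Define

$$
\pi_j^{(1)}=X\|\mathbf p^{(1)}\|_2\Big(\sum_k\frac{r^{(1)}_k(w^{(1)}_{kj})^2}{p^{(1)}_k}\Big)^{1/2},
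\qquad
\pi_j^{(l)}=\sum_k|w^{(l)}_{kj}|\,r^{(l)}_k\pi_k^{(l-1)}.
$$

Positive homogeneity of $\sigma$ and induction give $f^{(l)}_j\in\alpha\pi^{(l)}_jK_l(\mathbf r)$ for every realization of the masks.

Let $\bar\pi_j^{(l)}=\mathbb E[\pi_j^{(l)}\mid\mathbf r^{(1)}]$. Then $\|\bar\pi^{(1)}_j\|_{L^2}\le R_1$ and $\bar\pi^{(l)}_j=\sum_k|w^{(l)}_{kj}|p^{(l)}_k\bar\pi^{(l-1)}_k$. The Minkowski and Cauchy–Schwarz inequalities give $\|\bar\pi_j^{(l)}\|_{L^2}\le R_l$. Since $K_L(\mathbf r)$ is convex, we may average over the later masks first. This shows that

$$
h_k:=R_{L-1}^{-1}\,\mathbb E\big[A^{(L)}\sigma(f_k^{(L-1)})\big]
$$

has its sample values in $H$. Finally, $\bar f_j=R_L\sum_k\nu_k\theta_{kj}h_k$, where

$$
\nu_k=\frac{(p_k^{(L)})^2}{\|\mathbf p^{(L)}\|_2^2},\qquad
\theta_{kj}=\frac{w^{(L)}_{kj}\|\mathbf p^{(L)}\|_2}{B_L\,p^{(L)}_k}.
$$

These coefficients satisfy $\sum_k\nu_k\theta_{kj}^2\le1$, and $R_L\le\Lambda$. ∎

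**Lemma 9.** *For all $h_1,\dots,h_m\in H$ and $a\in\mathbb R^m$, we have $\mathbb E\|\sum_ng_na_nh_n\|_\infty\le2\|a\|$.*

*Proof.* Add an isolated node with a self-loop and zero features. All functions in $K_l(\mathbf r)$ vanish there. Fix $\mathbf r$. We claim that every finite family $\psi_n\in K_l(\mathbf r)$ satisfies

$$
\mathbb E\max_v\sum_ng_na_n\psi_n(v)\le\|a\|. \tag{7}
$$

For $l=1$, the left side is at most $\mathbb E\|\sum_ng_na_n\theta_n\|\le\|a\|$.

For $l\ge2$, write $\psi_n=A^{(l)}\sum_b\lambda_{nb}\sigma(\psi_{nb})$ with $\sum_b|\lambda_{nb}|\le1$ and $\psi_{nb}\in K_{l-1}(\mathbf r)$. Removing the averaging operator $A^{(l)}$ can only increase the maximum. The increment of the remaining process between $v$ and $v'$ has variance at most

$$
\sum_{n,b}a_n^2|\lambda_{nb}|\,\big(\psi_{nb}(v)-\psi_{nb}(v')\big)^2 .
$$

Sudakov–Fernique therefore reduces (7) to layer $l-1$ with coefficients $a_n\sqrt{|\lambda_{nb}|}$. Their norm is at most $\|a\|$, which proves the claim.

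The maximum in (7) is nonnegative because of the added node. So inserting absolute values costs at most a factor of two. By Jensen's inequality and Cauchy–Schwarz, the quantity in the lemma is at most

$$
2\,\mathbb E_{\mathbf r}\Big[\alpha\Big(\sum_na_n^2\pi_n^2\Big)^{1/2}\Big]\le2\|a\|.\qquad∎
$$

**Lemma 10.** *$G(H)\le5\sqrt N$.*

*Proof.* Put $\Theta(g,\mathbf r)=\sup_{\psi\in K_L(\mathbf r)}\sum_ig_i\psi(u_i)$. We show that $\mathbb E_g\Theta\le\frac92\sqrt N$ for every $\mathbf r$. Lemma 2(5) then gives $\mathbb E_g\Theta^2\le25N$, and Cauchy–Schwarz gives $G(H)\le(\mathbb E[\alpha^2\Theta^2])^{1/2}\le5\sqrt N$.

Fix $\mathbf r$. It suffices to treat a finite subset of $K_L(\mathbf r)$. Such a subset is built from a finite ordered set $\mathcal U_l$ of units $a=\sigma(\psi_a)$ in each layer $l<L$. For $l\ge2$,

$$
\psi_a=A^{(l)}\sum_{b\in\mathcal U_{l-1}}\lambda_{ab}\,b,\qquad\sum_b|\lambda_{ab}|\le1 .
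$$

Put $\mu(a)=1$ in layer 1. In later layers put

$$
\mu(a)=\sum_b(\lambda_{ab})_+\,\mu(b),\qquad \mu'(a)=\sum_b(-\lambda_{ab})_+\,\mu(b).
$$

By induction, $0\le a\le\mu(a)\le1$. The negative part $a'=\sigma(-\psi_a)$ satisfies $0\le a'\le\mu'(a)$.

For each $i$, run a walk independent of $g$. It starts at $v_L(i)=u_i$, and $v_{l-1}(i)$ is drawn from row $v_l(i)$ of $A^{(l)}$. Let $\mathbb E_l$ denote conditional expectation given $g,v_L,\dots,v_l$. For $a\in\mathcal U_l$, define the scores

$$
s^\pm(a)=\pm\sum_ig_i\,a(v_l(i))+\sqrt N\mu(a).
$$

Put $M_l^\pm=\max_{a\in\mathcal U_l}s^\pm(a)$ and $M_l=\max\{M_l^+,M_l^-\}\ge0$. Define the optimal stopping values

$$
V_1=M_1,\qquad V_l=\max\{M_l,\mathbb E_lV_{l-1}\},
$$

and define $V_l^\pm$ from $M_l^\pm$ in the same way. Then $V^\pm_l\le V_l$, and the Gaussian width of the finite subset is at most $\mathbb EV_{L-1}$.

Let $l\ge2$. Since $a=\psi_a+a'$,

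$$
s^\pm(a)=\mathbb E_l\sum_b\big[(\lambda_{ab})_+s^\pm(b)+(-\lambda_{ab})_+s^\mp(b)\big]\pm\sum_ig_i\,a'(v_l(i))-\sqrt N\mu'(a).
$$

Hence $s^\pm(a)\le\mathbb E_lV_{l-1}$ outside the event

$$
\mathcal B_a^\pm=\Big\{\pm\sum_ig_i\,a'(v_l(i))>\sqrt N\mu'(a)\Big\}.
$$

Given the walks, this event has probability at most $\mathbb P(g_1>1)<1/6$.

Let $\Xi_a^\pm=(s^\pm(a)-\mathbb E_lV^\pm_{l-1})_+$ if $a$ is the first maximizer of $s^\pm$ in $\mathcal U_l$, and let $\Xi_a^\pm=0$ otherwise. Then

$$
V_l-\mathbb E_lV_{l-1}\le\sum_{\pm}\sum_a\Xi^\pm_a\mathbf 1_{\mathcal B^\pm_a},
\qquad
\sum_a\Xi_a^\pm=V_l^\pm-\mathbb E_lV^\pm_{l-1}. \tag{8}
$$

Fix $a$. Condition on $v_L,\dots,v_l$ and on all $g_i$ with $a(v_l(i))>0$. This fixes $s^+(a)$. Every other score $s^+$ is nondecreasing in the remaining coordinates, and so is $\mathbb E_lV^+_{l-1}$. Thus $\Xi_a^+$ is nonincreasing in them. The event $\mathcal B_a^+$ depends only on these coordinates and is increasing. Harris's inequality gives

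$$
\mathbb E[\Xi_a^+\mathbf 1_{\mathcal B_a^+}]\le\tfrac16\,\mathbb E\Xi_a^+ .
$$

Replacing $g$ by $-g$ gives the same bound for the other sign. Take expectations in (8), sum over $l$, and use $\mathbb EV_1^\pm\ge0$. We get

$$
\mathbb EV_{L-1}-\mathbb EV_1\le\tfrac16\big(\mathbb EV^+_{L-1}+\mathbb EV^-_{L-1}\big)\le\tfrac13\,\mathbb EV_{L-1}.
$$

Finally, condition on the walks and let $\bar\chi_i=(A^{(1)}\chi)(v_1(i))$. Sudakov–Fernique gives

$$
\mathbb E\sup_{\|\theta\|\le1}\sum_ig_i\sigma(\langle\theta,\bar\chi_i\rangle)\le\mathbb E\Big\|\sum_ig_i\bar\chi_i\Big\|\le\sqrt N .
$$

Counting both signs and the term $\sqrt N\mu$ yields $\mathbb EV_1\le3\sqrt N$. Therefore $\mathbb EV_{L-1}\le\frac92\sqrt N$. ∎

**Proof of Theorem 7.** By Lemmas 9 and 10, the set $H/5$ satisfies (P) and (D). By Lemma 8, the output matrices lie in $5\Lambda\mathcal Z_C(H/5)$. So Theorem 3 gives, for all offsets $b$,

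$$
\mathbb E\sup_{\bar f\in\mathcal F_\Lambda}\sum_ig_i\max_j\big(\bar f_j(u_i)+b_{ij}\big)\le c\Lambda\sqrt{CN}. \tag{9}
$$

If $\gamma_1,\dots,\gamma_C$ are independent centered standard Gumbel variables, then $\log\sum_je^{x_j}=\mathbb E\max_j(x_j+\gamma_j)$. Averaging (9) over such offsets bounds the Gaussian width of the first term of the loss.

Lemma 8 also gives $|\bar f_j(u_i)|\le\Lambda$. So the choice $b_{ij}=-2\Lambda\mathbf 1\{j\ne y_i\}$ turns the maximum in (9) into $\bar f_{y_i}(u_i)$, which bounds the width of the second term. Lemma 2(1) now yields $\mathfrak R_{\mathcal S}\le c\Lambda\sqrt{C/N}$. Finally, $|\ell-\log C|\le2\Lambda$ implies $\mathfrak R_{\mathcal S}\le2\Lambda$. ∎

The hidden layer is used to obtain (P) and (D) without logarithms. For the linear case $L=1$, take $H=\operatorname{absconv}\{A^{(1)}x_{\cdot,k}/X\}$. After division by $\sqrt{2\log(2dN)}$, this set satisfies both conditions. The same proof then gives the bound $c\Lambda\sqrt{C\log(2dN)/N}$, which we do not claim to be sharp.

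### C. Lower bound

**Theorem 11.** *Fix any aggregation matrices, depth, widths, bounds $B^{(l)}>0$, nonzero rates $\mathbf p^{(l)}$ and $N$ distinct sample nodes. There are features and labels for which the class in (1) satisfies*

$$
\mathfrak R_{\mathcal S}(\ell\circ f^{(L)})\ge\frac\Lambda4\min\Big\{1,\sqrt{\frac CN}\Big\}.
$$

*Proof.* Give every feature the value $X$. For $l<L$, let every column of $W^{(l)}$ equal $B^{(l)}\mathbf p^{(l)}/\|\mathbf p^{(l)}\|_2$. Let output column $j$ equal $s_jB^{(L)}\mathbf p^{(L)}/\|\mathbf p^{(L)}\|_2$, where $|s_j|\le1$. All hidden preactivations are nonnegative, so independence of the masks gives $\bar f_j\equiv s_j\Lambda$.

Put $m=\min\{\lfloor C/2\rfloor,N\}$. Split the sample into $m$ groups of size at least $N/(2m)$, and give group $j$ the label $2j$. Take $s_{2j}=-s_{2j-1}\in\{\pm1\}$ for $j\le m$, and set all other $s_j$ to zero. The first term of the loss is the same for every choice of signs. By Khintchine's inequality $\mathbb E|\epsilon_1+\dots+\epsilon_n|\ge\sqrt{n/2}$,

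$$
\mathfrak R_{\mathcal S}\ge\frac\Lambda N\sum_{j\le m}\mathbb E\Big|\sum_{i\in\text{group }j}\epsilon_i\Big|\ge\frac\Lambda2\sqrt{\frac mN}.
$$

The claim follows from $m\ge\min\{C,N\}/3$. ∎

### D. The FlexiDrop regularizer

FlexiDrop trains the dropout rates, so it needs a guarantee that holds for all of them simultaneously.

**Corollary 12.** *Fix the graph, the features, $\mathbf p^{(1)}$ and $L\ge2$. Draw $N$ labeled nodes independently from a distribution on $\mathcal V\times\{1,\dots,C\}$. With probability at least $1-\delta$, all weights and all hidden-layer rates satisfy*

$$
\mathbb E\,\ell\le\frac1N\sum_{i=1}^N\ell_i+c\,(1+R)\sqrt{\frac{C+\log(1/\delta)+\log\log(e+R)}N},
$$

*where $R=R(W,\mathbf p)$ and $\ell_i$ is the loss on the $i$-th example.*

*Proof.* Suppose a loss class takes values in an interval of length $B$. With probability at least $1-\delta$, its uniform deviation is at most $2\mathfrak R_{\mathcal S}+3B\sqrt{\log(2/\delta)/(2N)}$ [22, Theorem 3.3]. For each integer $j\ge0$, apply this and Theorem 7 to $\mathcal F_{2^j}$, with $B=2^{j+2}$ and failure probability $\delta/((j+1)(j+2))$. For a given network, use the least $j$ with $2^j\ge R$. ∎

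The penalty $R$ proposed in [1] is thus justified with a coefficient of order $\sqrt{C/N}$, in place of $2^LC\sqrt{\log(2d)/N}$. Some restriction on the input rates is necessary for a bound independent of $d$. If $d=2^N$ and there is no aggregation, a freely trained $\mathbf p^{(1)}$ can select a single feature that matches any binary pattern on the sample.

## V. Conclusion

For dropout ReLU GNNs with at least one hidden layer, the worst-case Rademacher complexity of the cross-entropy loss has order $\Lambda\min\{1,\sqrt{C/N}\}$. Up to an absolute constant, this removes the factor $2^L\sqrt{C\log(2d)}$ from (1), and Theorem 11 shows that nothing more can be removed. We have not optimized the constant in the upper bound. Learned attention coefficients and other activation functions are not covered.
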